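# Differential inequalities for value functions in optimal control: a short proof by space-time stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Mirică's theorem on the contingent and peritangent (Clarke) differential inequalities for the value function of an autonomous, finite-dimensional Bolza problem, at points where this function is finite. The upper inequalities follow from the invariance of its hypograph and epigraph. All the lower inequalities follow from one lemma, in which optimal or nearly optimal trajectories are stopped on a small sphere in the space of time, state and cost. At an initial point without an optimal trajectory, the point must lie outside the closure of the terminal set, but the growth and continuity assumptions of the original theorem are not needed.

2020 Mathematics Subject Classification: 49L20, 49J52, 34A60, 49J53.

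## 1. Introduction

Our purpose is to simplify the proof of the main theorem of Mirică [8, Theorem 5.1], which extends results of Berkovitz [1], Frankowska [4, 5] and Mirică [7]. The theorem has two kinds of conclusions. *Upper* inequalities hold in every generalized tangent direction to the trajectories, whether it is a finite velocity or a "horizon" (infinite) one. *Lower* inequalities hold in some direction, obtained from optimal or nearly optimal trajectories.

The proof in [8], the only one known to us in this generality, obtains the lower inequalities by first fixing a sequence of times and then treating bounded and unbounded difference quotients separately. This is done once for optimal trajectories and again for minimizing sequences. The second argument also uses a Gronwall estimate, a uniform lower bound on the terminal times, and an estimate of the running cost. For these it assumes affine growth of the velocities and continuity of the running cost.

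We fix the displacement instead of the time. A trajectory that is optimal up to $1/m^2$ is stopped when its displacement in time, state and cost has size exactly $1/m$. The rescaled displacements lie on a unit sphere, and any cluster point gives the required direction. Thus one argument covers all the lower inequalities, and the three estimates disappear together with the two assumptions.

The ingredients have precedents. The use of epigraphs in this subject goes back at least to [4, 5]. For the upper inequalities we keep the argument given in [8] for Clarke derivatives, and note that it settles all cases at once. Normalizing by time plus displacement along a minimizer appears in Dal Maso and Frankowska [3, Proposition 3.2]. It is related to the space-time rescalings used for unbounded controls [6, 9] and to the cosmic compactification of [10, Chapter 3]. Our contribution is to use this normalization as a stopping rule for minimizing sequences, and to reduce all the lower inequalities to it.

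Sections 2 and 3 contain the definitions, and Section 4 proves the monotonicity property. The theorem is proved in Section 5, and Section 6 gives three examples. No result of [8] is used. We do not revisit its corollary [8, Theorem 6.1], which combines the theorem with separate estimates of the sets of directions.

## 2. Notions from nonsmooth analysis

We identify a sign $\sigma\in\{+,-\}$ with $\pm1$, and write $s_m\to0_\sigma$ if $s_m\to0$ and $\sigma s_m>0$. Conditions on sequences are required only for large $m$. As usual, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

The *contingent* and *peritangent (Clarke)* cones to a set $A\subset\mathbb R^k$ at $a\in A$ are

$$
\begin{aligned}
K_a^\sigma A&=\{u:\ \exists\, s_m\to0_\sigma,\ \exists\, u_m\to u,\ \ a+s_mu_m\in A\},\\
C_a^\sigma A&=\{u:\ \forall\, s_m\to0_\sigma,\ \forall\, a_m\to a \text{ in } A,\ \exists\, u_m\to u,\ \ a_m+s_mu_m\in A\}.
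\end{aligned}
$$

For $X\subset\mathbb R^n$ and $V:X\to[-\infty,+\infty]$, put

$$
A^\sigma(V)=\{(p,z)\in X\times\mathbb R:\ \sigma z\le\sigma V(p)\}.
$$

Thus $A^+(V)$ is the hypograph and $A^-(V)$ is the epigraph. If $V(y)$ is finite, $a=(y,V(y))$ and $\tau\in\{K,C\}$, the *upper* and *lower derivatives* are

$$
\begin{aligned}
\overline D_\tau^{\,\sigma}V(y;v)&=\sup\{w:\ (v,w)\in\tau_a^\sigma A^{\sigma}(V)\},\\
\underline D_\tau^{\sigma}V(y;v)&=\inf\{w:\ (v,w)\in\tau_a^\sigma A^{-\sigma}(V)\}.
\end{aligned}\tag{2.1}
$$

The right derivatives are those of [8, (2.4)], and the left ones are obtained by the reflection rule [8, (2.5)]. (The last two lines of [8, (2.4)] have inf and sup interchanged.) For $\tau=K$, they are the usual upper and lower limits of $(V(y+su)-V(y))/s$ as $(s,u)\to(0_\sigma,v)$. We shall only use (2.1).

## 3. Trajectories and their generalized tangent directions

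Let $Y_0,Y_1\subset\mathbb R^n$ be disjoint sets of initial and terminal points, and let $Y=Y_0\cup Y_1$. We are given velocity sets $F(p)\subset\mathbb R^n$ for $p\in Y_0$, a real running cost $g_0(p,v)$, and a terminal cost $g:Y_1\to\mathbb R$. No regularity of these data is assumed.

Fix one of the classes $\Omega$ considered in [8]: absolutely continuous, Lipschitz, regular, or piecewise smooth mappings. Each consists of absolutely continuous mappings and is stable under translation, restriction and concatenation.

An *arc* is an absolutely continuous mapping $x:[a,b]\to Y$, $a<b$, such that:

- $x(t)\in Y_0$ for $t<b$, and $x'(t)\in F(x(t))$ almost everywhere;
- $g_0(x,x')$ is integrable, and the pair formed by $x$ and a primitive of $g_0(x,x')$ belongs to $\Omega$.

Let $\mathcal S^+(y)$, respectively $\mathcal S^-(y)$, be the set of mappings $x$ with $x(0)=y$, defined on some interval $[0,T)$, respectively $(-T,0]$, whose restrictions to compact subintervals are arcs. These are the *locally admissible trajectories*; they satisfy $x(t)\in Y_0$ for $t\neq0$. For these mappings, and for arcs defined at $0$, write

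$$
x^0(t)=\int_0^t g_0(x(s),x'(s))\,ds,\qquad \Delta x(t)=\bigl(x(t)-x(0),\,x^0(t)\bigr).
$$

All the directions $\hat v=(v,v^0)\in\mathbb R^n\times\mathbb R$ that we need are limits of quotients

$$
\hat v_m=(v_m,v_m^0)=\frac{\Delta x_m(r_ms_m)}{s_m},\qquad x_m\in\mathcal S^\sigma(y_m),\quad s_m\to0_\sigma,\quad r_m>0, \tag{3.1}
$$

where $r_ms_m$ lies in the domain of $x_m$. Put $X_y=Y_0$ if $y\in Y_0$, and $X_y=Y$ if $y\in Y_1$. The sets of *finite* directions are defined with $r_m=1$:

- $\widehat{GK}{}^\sigma(y)$ consists of the limits of (3.1) with $y_m=y$.
- $\widehat K^\sigma(y)$ consists of those limits for which, in addition, $x_m$ does not depend on $m$.
- $\widehat P^\sigma(y)$ consists of the $\hat v$ such that, for every $y_m\to y$ in $X_y$ and every $s_m\to0_\sigma$, one can choose $x_m$ with $\hat v_m\to\hat v$.

The sets of *horizon* directions $\widehat{GK}{}^{\sigma\infty}(y)$, $\widehat K^{\sigma\infty}(y)$ and $\widehat P^{\sigma\infty}(y)$ are defined in the same way, except that one chooses a sequence $r_m\to0_+$ along with $x_m$.

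**Remark 3.1.** These are the sets of [8, (5.6)], with two conventions made explicit that the proof there uses tacitly. The trajectories belong to the class $\Omega$ (Example 6.3 shows that this is necessary). At a terminal point, the $y_m$ range over all of $Y$, the domain of the value function.

## 4. Monotonicity of the value function

An *admissible trajectory* from $y\in Y_0$ is an arc $x:[0,T]\to Y$ with $x(0)=y$ and $x(T)\in Y_1$. Its cost is $\mathcal C(x)=g(x(T))+x^0(T)$.

The *value function* $W:Y\to[-\infty,+\infty]$ equals $g$ on $Y_1$. At $y\in Y_0$ it is the infimum of the costs of the admissible trajectories from $y$. A trajectory attaining this infimum is *optimal*. We write $W_0=W|_{Y_0}$.

The following is the classical dynamic programming inequality.

**Lemma 4.1.** *Every arc $x:[a,b]\to Y$ satisfies*

$$
W(x(a))\le\int_a^b g_0(x,x')\,dt+W(x(b)). \tag{4.1}
$$

*Proof.* If $x(b)\in Y_1$, a time translate of $x$ is admissible, and the right side is its cost. If $x(b)\in Y_0$, follow $x$ by any admissible trajectory $\xi$ from $x(b)$. This gives $W(x(a))\le\int_a^b g_0(x,x')\,dt+\mathcal C(\xi)$. Take the infimum over $\xi$. ∎

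We record two consequences. First, let $V$ be $W$ or $W_0$, and let $x\in\mathcal S^\sigma(p)$. Applying (4.1) between $0$ and $t\ne0$ gives

$$
(p,z)\in A^\sigma(V)\ \Longrightarrow\ \bigl(x(t),\,z-x^0(t)\bigr)\in A^\sigma(V). \tag{4.2}
$$

Second, let $x:[0,T]\to Y$ be admissible. Applying (4.1) on $[0,t]$ and on $[t,T]$ gives

$$
W(x(0))\le W(x(t))+x^0(t)\le\mathcal C(x),\qquad 0\le t\le T. \tag{4.3}
$$

## 5. The main result

For the lower inequalities we retain only horizon directions of length one:

$$
\begin{aligned}
N^\sigma(y)&=\widehat K^\sigma(y)\cup\{\hat v\in\widehat K^{\sigma\infty}(y):|\hat v|=1\},\\
GN^\sigma(y)&=\widehat{GK}{}^\sigma(y)\cup\{\hat v\in\widehat{GK}{}^{\sigma\infty}(y):|\hat v|=1\}.
\end{aligned}
$$

**Theorem 5.1.** *Let $y\in Y$ be a point at which $W$ is finite. Put $V=W_0$ if $y\in Y_0$, and $V=W$ if $y\in Y_1$.*

(i) *For $\sigma=\pm$,*

$$
\overline D_C^{\,\sigma}V(y;v)+v^0\ge0\qquad\forall\,\hat v\in\widehat P^\sigma(y)\cup\widehat P^{\sigma\infty}(y), \tag{5.1}
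$$

$$
\overline D_K^{\,\sigma}V(y;v)+v^0\ge0\qquad\forall\,\hat v\in\widehat{GK}{}^\sigma(y)\cup\widehat{GK}{}^{\sigma\infty}(y). \tag{5.2}
$$

(ii) *Suppose that $y=\tilde x(s)$ for an optimal trajectory $\tilde x:[0,T]\to Y$. Let either $\sigma=+$ and $s<T$, or $\sigma=-$ and $s>0$. Then some $\hat v\in N^\sigma(y)$ satisfies*

$$
\underline D_K^\sigma V(y;v)+v^0\le0. \tag{5.3}
$$

(iii) *If $y\notin\operatorname{Cl}(Y_1)$, then some $\hat v\in GN^+(y)$ satisfies (5.3) with $\sigma=+$.*

**Remark 5.2.** This contains all of [8, Theorem 5.1].

- Part (i) gives [8, (5.8)–(5.11)].
- Part (ii) gives [8, (5.12)] when $s=T$ and [8, (5.13)] when $s=0$. When $0<s<T$ it gives the two-sided inequality [8, (5.14)], which concerns the set $\tilde Y_0^-$ of [8, (5.3)].
- Part (iii) gives [8, (5.15)]. There $Y_1$ is closed, so that $y\in Y_0$ lies outside its closure by the standing disjointness assumption. The further assumptions made there, that $g_0$ is continuous and $\sup_{v\in F(p)}|v|\le M(1+|p|)$, are dropped.

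The lower inequalities in [8] are written as infima over sets that include the whole horizon cone. That cone contains $\hat v=0$, for which (5.3) is trivially true. The argument in [8] does produce finite or unit horizon directions, and it is this stronger conclusion that we prove.

Parts (ii) and (iii) both rest on the following lemma.

**Lemma 5.3 (space-time stopping).** *Let $y$ and $V$ be as in Theorem 5.1, and let $\delta>0$. Suppose that, for every $m\ge1$, a trajectory $x_m\in\mathcal S^\sigma(y)$ satisfies:*

(a) *$|W(x_m(t))+x_m^0(t)-W(y)|\le1/m^2$ throughout its domain;*

(b) *the function $\rho_m(t)=|t|+|\Delta x_m(t)|$ takes some value at least $\delta$.*

*Then (5.3) holds for some $\hat v\in GN^\sigma(y)$. If $x_m$ does not depend on $m$, it holds for some $\hat v\in N^\sigma(y)$.*

*Proof.* The function $\rho_m$ is continuous and vanishes at $0$. By (b), for $m>1/\delta$ there is $t_m\neq0$ with $\rho_m(t_m)=1/m$. Put $s_m=\sigma/m$ and $r_m=m|t_m|$, so that $t_m=r_ms_m$. The quotients (3.1) then satisfy

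$$
r_m+|\hat v_m|=1 .
$$

Pass to a subsequence along which $(r_m,\hat v_m)\to(r,\hat u)$, where $\hat u=(u,u^0)$. Condition (a) at $t_m$ says that

$$
V(y+s_mv_m)=V(y)+s_mw_m,\qquad |w_m+v_m^0|\le 1/m .
$$

Hence $(u,-u^0)$ belongs to the cone $K^\sigma_{(y,V(y))}A^{-\sigma}(V)$.

If $r=0$, then $\hat v=\hat u$ is a horizon direction of length one. If $r>0$, then $\hat v=\hat u/r=\lim\Delta x_m(t_m)/t_m$ is a finite direction. In either case $\hat v$ is generated by the $x_m$, so it belongs to the stated set. It is a positive multiple of $\hat u$, so $(v,-v^0)$ lies in the same cone. By (2.1), this gives (5.3). ∎

*Proof of Theorem 5.1.* (i) Put $a=(y,V(y))$. For any quotient (3.1), whatever $r_m>0$ may be, (4.2) gives

$$
(y_m,z_m)\in A^\sigma(V)\ \Longrightarrow\ (y_m,z_m)+s_m(v_m,-v_m^0)\in A^\sigma(V). \tag{5.4}
$$

For $\hat v$ as in (5.2), use its defining quotients and $(y_m,z_m)=a$. Then (5.4) shows that $(v,-v^0)\in K_a^\sigma A^\sigma(V)$.

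For $\hat v$ as in (5.1), take any $(y_m,z_m)\to a$ in $A^\sigma(V)$ and any $s_m\to0_\sigma$. By definition there are corresponding quotients $\hat v_m\to\hat v$, and (5.4) shows that $(v,-v^0)\in C_a^\sigma A^\sigma(V)$. Both inequalities now follow from (2.1).

(ii) By (4.3) and optimality, $W(\tilde x(t))+\tilde x^0(t)$ is a finite constant. Define $x(t)=\tilde x(s+t)$ on $[0,T-s)$ if $\sigma=+$, and on $(-s,0]$ if $\sigma=-$. Then $x\in\mathcal S^\sigma(y)$ and $W(x(t))+x^0(t)=W(y)$ for all $t$. Apply Lemma 5.3 with $x_m=x$ and with $\delta$ equal to half the length of the domain of $x$.

(iii) Choose admissible trajectories $x_m:[0,T_m]\to Y$ from $y$ with $\mathcal C(x_m)\le W(y)+1/m^2$. Their restrictions to $[0,T_m)$ satisfy (a), by (4.3). Since $x_m(t)\to x_m(T_m)\in Y_1$ as $t\uparrow T_m$, they satisfy (b) with $\delta=\frac12\operatorname{dist}(y,Y_1)>0$. Apply Lemma 5.3. ∎

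## 6. Examples

The first example shows part (iii) at work without a growth condition. The other two show that the remaining restrictions cannot simply be removed.

**Example 6.1.** Consider the problem of Cesari [2, 1.4.5] in the form studied in [8, Example 7.1]:

$$
Y_0=(-\infty,1)\times\mathbb R,\quad Y_1=\{(1,0)\},\quad F(p)=\{1\}\times\mathbb R,\quad g=0,\quad g_0(p,v)=p_1v_2^2,
$$

with Lipschitz trajectories. For $0<a<1$, the Cauchy–Schwarz inequality gives $W(a,b)=b^2/|\ln a|$, attained when $x_2'=b/(x_1\ln a)$.

Let $y=(0,b)$ with $b\ne0$. Costs from $y$ are nonnegative, and moving horizontally to $(a,b)$ costs nothing. Letting $a\downarrow0$ gives $W(y)=0$. This value is not attained, because zero cost forces $x_2$ to be constant.

Part (iii) applies although $F(p)$ is unbounded, in agreement with the observation in [8, Remark 5.2] that the growth assumption is not needed in this example. Every finite direction has $v_1=1$, and then the formula for $W$ gives $\underline D_K^+W_0(y;v)=+\infty$. So the direction supplied by the theorem must be a horizon direction of length one.

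**Example 6.2.** The assumption $y\notin\operatorname{Cl}(Y_1)$ cannot be omitted from part (iii). Write $e_\theta=(\cos\theta,\sin\theta)$ and take

$$
Y_0=\{re_\theta:0<\theta<1,\ 0\le r<\theta^2\},\qquad Y_1=\{\theta^2e_\theta:0<\theta<1\}.
$$

Let $g(\theta^2e_\theta)=\theta$ and $g_0=0$. Let $F(p)=\{p/|p|\}$ for $p\ne0$, and let $F(0)$ be the unit circle.

Trajectories move radially outward at unit speed. Hence $W(0)=0$, while $W(re_\theta)=\theta>\sqrt r$ for $0<r<\theta^2$. It follows that $\underline D_K^+W_0(0;v)=+\infty$ for all $v\neq0$. Every $\hat v\in GN^+(0)$ has $|v|=1$, so none satisfies (5.3).

**Example 6.3.** The directions in part (i) must be generated by trajectories of the class $\Omega$. Take $Y_0=(-1,1)$, $Y_1=\{-1,1\}$, $g(-1)=1$, $g(1)=0$ and $g_0=0$. Let $F(p)=\{-1\}$ for $p\le0$ and $F(p)=\{1/(2p)\}$ for $p>0$, and let $\Omega$ be the Lipschitz class.

Then $W_0=1$ on $(-1,0]$ and $W_0=0$ on $(0,1)$, so $\overline D_K^{\,+}W_0(0;1)=-\infty$. If it were allowed, the non-Lipschitz solution $x(t)=\sqrt t$ would generate the horizon direction $(1,0)$ at $0$, and (5.2) would fail.
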